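# Interval Data Classification without Conservatism: A Kernel for Exact Chance-Constraints with Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations of chance-constrained classification can be infeasible even when the chance-constraints themselves can be met. This paper shows that, for independent features, a kernel classifier avoids this loss. Suppose the uncertain examples lie in the unit ball, and some hyperplane classifies each of them with margin $\gamma$ with probability at least $1-\epsilon$, for a fixed $\epsilon<1/2$. Then an explicit polynomial kernel on the marginal histograms separates the examples with margin $\exp(-O(\log^2(1/\gamma)))$, whatever the dimension and the marginal laws. An ordinary SVM therefore learns the labels of such examples in quasi-polynomial time, from polylogarithmically many replicates of each. For $1/3\le\epsilon<1/2$ this margin is optimal among all kernels, up to the constant in the exponent. For every $\epsilon>0$, no kernel guarantees a margin polynomial in $\gamma$, and without independence none guarantees more than $\exp(-\Omega(\gamma^{-1/4}))$.

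## 1 Introduction

Measurements such as gene-expression levels are often reported as intervals or replicates rather than as points. Bhadra, Nath, Ben-Tal and Bhattacharyya [1] model such an example as a random vector with independent bounded features. They seek a large-margin hyperplane which places each example on the correct side with probability at least $1-\epsilon$. These chance-constraints are in general non-convex, so they are replaced by cone constraints obtained from Bernstein bounds [2]. The case made in [1] is that a less conservative replacement preserves more margin and should generalize better. Other relaxations use second moments or sharper tail bounds [3–5].

All of these methods impose sufficient conditions, and the loss can be total. Let $X$ equal $-1$ with probability $\gamma/(1+\gamma)$ and $\gamma$ otherwise. Label $X$ positive and $-X$ negative. The threshold $0$ meets both chance-constraints with margin $\gamma$ and $\epsilon=\gamma$. Yet the point mass at $0$ is consistent with the mean and the interval of each example. So no safe relaxation based on these data can separate them.

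This raises a basic question. *Can a convex training problem succeed whenever the exact chance-constraints are feasible, and how much margin can it keep?* The main contribution of this paper is a kernel SVM which always succeeds in this sense, together with limits which apply to every kernel. Table 1 summarizes the results.

**Table 1.** Best margin that a kernel can guarantee in all dimensions, for examples in the unit ball which satisfy the exact chance-constraints with margin $\gamma$. Here $\ell=\log(1/\gamma)$, and constants depend only on $\epsilon$.

| Features | Risk level | Achieved | Cannot be exceeded |
|---|---|---|---|
| independent | $1/3\le\epsilon<1/2$ | $e^{-O(\ell^2)}$ | $e^{-\Omega(\ell^2)}$ |
| independent | $0<\epsilon<1/3$ | $e^{-O(\ell^2)}$ | $e^{-\Omega(\ell^{3/2})}$ |
| dependent | $0<\epsilon<1/2$ | – | $e^{-\Omega(\gamma^{-1/4})}$ |

The learner need not know the laws of the examples, since polylogarithmically many replicates suffice. As in the labeling rules of [1], the classifier assigns a label to an uncertain example. It does not output the hyperplane. We know of no earlier learning guarantee under the exact constraints alone with running time subexponential in $1/\gamma$.

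Kernels on distributions, including polynomial ones, appear in [6, 7]. Some are known to be universal, but universality gives no bound on the margin. Functions of a few halfspaces have low-degree sign representations [8, 9], with degree growing with the number of halfspaces. Here, however, the label is a majority vote over exponentially many realizations. Gapped majorities of this kind generally require polynomially large degree [10]. The key step below shows that independence reduces the degree to $O(\log(1/\gamma))$.

The construction borrows the idea of combining estimates through successive confidence intervals from Lepski [11]. The impossibility results use Sherstov's pattern matrix method [12]. The bound for small $\epsilon$ follows the rational-approximation approach of [13, 14], and the bound for dependent features is an instance of the hardness amplification of [10].

Section 2 constructs the classifier, and section 3 proves the limits on the margin. Section 4 discusses what remains open.

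## 2 Kernel Classifiers for Exact Chance-Constraints

The formulation and the main theorem are given in section 2.1. The separating polynomial is built in section 2.2. Section 2.3 treats examples whose laws are only partly known.

### 2.1 Maximum-Margin Formulation using Marginal Histograms

An *example* is a random vector $\mathbf X\in\mathbb R^n$, identified with its law, whose bounding hyper-rectangle lies in the Euclidean unit ball. Its features are independent unless stated otherwise. Fix $0<\epsilon<1/2$ and $0<\gamma\le1/2$. A family of labeled examples $(\mathbf X,y)$, $y=\pm1$, is *$(\epsilon,\gamma)$-separable* if there are $\|\mathbf w\|_2\le1$ and $|b|\le1$ such that every member satisfies

$$\mathrm{Prob}\big(y(\mathbf w^\top\mathbf X-b)<\gamma\big)\le\epsilon. \tag{1}$$

These are the constraints of [1], normalized and without slack. Throughout, implied constants depend only on $\epsilon$.

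Put $\delta=(1-2\epsilon)/4$ and $h=\gamma\delta/8$. Subtract from $X_j$ its smallest median, and round the result toward zero to a multiple of $h$. Call this variable $V_j$, and define

$$\mathbf z=\mathbf E[\mathbf X-\mathbf V],\qquad \phi(\mathbf X)=\Big(1,\ \mathbf z,\ \big(\mathrm{Prob}(V_j=v)\big)_{j\le n,\ v\in h\mathbb Z\setminus\{0\}}\Big).$$

The side lengths $l_j$ of the hyper-rectangle satisfy $\sum_j l_j^2\le4$. Call feature $j$ *wide* if $l_j\ge h$. There are at most $4/h^2$ wide features, and $V_j=0$ for all others. Also, $\mathbf z$ lies in the hyper-rectangle. Hence

$$\|\mathbf V\|_1\le 4/h,\qquad \|\phi(\mathbf X)\|_2^2\le 2+4/h^2\le5/h^2. \tag{2}$$

The map $\Phi=(h\phi/\sqrt5)^{\otimes D}$ therefore takes values in a unit ball. Its kernel is $\big(h^2\langle\phi(\mathbf X),\phi(\mathbf X')\rangle/5\big)^D$. The proposed formulation is the hard-margin SVM

$$\min_\Theta\ \tfrac12\|\Theta\|^2\quad\text{s.t.}\quad y_i\langle\Theta,\Phi(\mathbf X_i)\rangle\ge1,\quad i=1,\dots,m. \tag{3}$$

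**Theorem 1.** *There is a degree $D=O(\log(1/\gamma))$, depending only on $\epsilon$ and $\gamma$, with the following property. For every $n$ and every $(\epsilon,\gamma)$-separable family with independent features, some $\Theta$ with*

$$\|\Theta\|\le\exp\big(O(\log^2(1/\gamma))\big)$$

*satisfies $y\langle\Theta,\Phi(\mathbf X)\rangle\ge1$ on the whole family.*

*Proof.* The *weight* of a polynomial is the sum of the absolute values of its coefficients. We use the following lemma, which is proved in section 2.2.

**Lemma 1.** *For each integer $N\ge2$ there is a polynomial $G(a,\mathbf p)$, of degree $O(\log N)$ and weight $N^{O(\log N)}$, with the following property. Let $U_1,\dots,U_N$ be independent integer variables in $[-N,N]$, each having $0$ as a median. Put $p_{ju}=\mathrm{Prob}(U_j=u)$ for $0<|u|\le N$, and $S=a+\sum_jU_j$ with $a\in\mathbb R$. Then for $y=\pm1$,*

$$\mathrm{Prob}(yS<1)\le\tfrac12-\delta\quad\Longrightarrow\quad yG(a,\mathbf p)\ge1.$$

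Round the entries of $\mathbf w$ toward zero to multiples of $h^2$, obtaining $\bar{\mathbf w}$. At most $N=\lceil h^{-4}\rceil$ entries are nonzero. For these put $U_j=\bar w_jV_j/h^3$, and pad the list with zeros. These variables satisfy the hypotheses of the lemma. With $a=(\mathbf w^\top\mathbf z-b)/h^3$,

$$\mathbf w^\top\mathbf X-b=h^3S+(\mathbf w-\bar{\mathbf w})^\top\mathbf V+\mathbf w^\top(\mathbf X-\mathbf V-\mathbf z).$$

By (2), the second term is at most $4h\le\gamma/4$ in absolute value. The third has mean zero and variance at most $h^2$, because the variables $X_j-V_j$ are independent and each lies within $h$ of a constant. It therefore exceeds $\gamma/2$ in absolute value with probability at most $4h^2/\gamma^2\le\delta$. Since $h^3\le\gamma/4$, constraint (1) gives $\mathrm{Prob}(yS<1)\le\epsilon+\delta=\frac12-\delta$. Thus $yG(a,\mathbf p)\ge1$.

Each $p_{ju}$ is a coordinate of $\phi$ or is zero. So each of $1$, $a$ and $p_{ju}$ is a linear functional of $h\phi/\sqrt5$, of norm at most $4N$, which depends only on $(\mathbf w,b)$. Take $D=\deg G$, and pad every monomial to degree $D$ with factors $1$. This writes $G$ as $\langle\Theta,\Phi\rangle$ with $\|\Theta\|\le N^{O(\log N)}(4N)^D$. Finally, $\log N=O(\log(1/\gamma))$. □

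### 2.2 Multiscale Interpretation of the Formulation

This section proves Lemma 1. For each possible scale of the fluctuations of $S$, we build a polynomial which estimates the median of $S$. Polynomial multipliers then make the correct scale dominate.

Define

$$\lambda(t)=\sum_j\mathbf E\min(1,U_j^2/t^2).$$

This is linear in $\mathbf p$ and nonincreasing in $t$, and $\lambda(2t)\ge\lambda(t)/4$. It also bounds the expected number of indices $j$ with $|U_j|>t$.

Esseen's concentration inequality [15, Ch. III] states that every interval $I$ of length $t$ satisfies

$$\mathrm{Prob}(S\in I)\le C_0\Big(\sum_j\mathbf E\min\big(1,(U_j-U_j')^2/t^2\big)\Big)^{-1/2},$$

where $U_j'$ is an independent copy of $U_j$ and $C_0$ is an absolute constant. Since $0$ is a median, $\mathrm{Prob}(|U_j-U_j'|\ge x)\ge\frac12\mathrm{Prob}(|U_j|\ge x)$. The right side is thus at most $C_0\sqrt{2/\lambda(t)}$. We may therefore fix an integer $K\ge4$, depending only on $\delta$, such that

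$$\lambda(t)\ge K/8\quad\Longrightarrow\quad\mathrm{Prob}(0\le yS\le16t)\le\delta/2. \tag{4}$$

Let $t_i=2^{i-4}$ and $\lambda_i=\lambda(t_i)$ for $0\le i\le L$, where $L$ is the first index with $t_L\ge N^2$. Then $\lambda_L\le1$. Let $i_0$ be the first index with $\lambda_i\le2K$, and put $\tau=t_{i_0}$. For $i<i_0$ define

$$\Lambda_i=\prod_{i\le l<i_0}(\lambda_l/K)\ \ge\ 2^{i_0-i}.$$

The index $i_0$ depends on $\mathbf p$. The coefficients of the polynomials below do not.

**Lemma 2.** *There are a positive integer $A=O(1)$ and polynomials $g_0,\dots,g_L$ in $(a,\mathbf p)$, of degree $O(\log N)$ and weight $N^{O(\log N)}$, such that $\mathrm{Prob}(yS<\theta)\le\frac12-\frac\delta2$ implies*

$$yg_i\ge\theta-3t_i\quad(i\ge i_0),\qquad\qquad yg_i\ge\theta-\tau\Lambda_i^A\quad(i<i_0).$$

*Proof.* Fix $i$ and write $t=t_i$. We give the estimates for $y=1$. Those for $y=-1$ are their mirror images, for the same polynomial.

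*Step 1: a random estimate of the median.* Put

$$c=a+\sum_j\mathbf E\big[U_j1_{|U_j|\le t}\big],\qquad W=\frac1t\Big(a+\sum_jU_j1_{|U_j|\le t}-c\Big),$$

$$s_k=2^{2^k-1}t,\qquad J_k=\sum_jU_j1_{|U_j|>s_k}.$$

Then $S=c+tW+J_0$, where $\mathbf EW=0$ and $\mathbf EW^2\le\lambda_i$. We use levels $k=0,\dots,B$, where $B\ge1$ is the first index with $s_B\ge N^2$. Thus $2^B=O(\log N)$, $s_B=N^{O(1)}$ and $J_B=0$.

Set $R=16K/\delta$ and $\beta_k=2^{-k-2}t/(Rs_{k+1})$. Choose an even constant $q$ so large that the odd numbers $q_k=q2^k+1$ satisfy

$$\exp(-q_k\delta^2/8)\le\beta_k\quad\text{for all }k\ge0. \tag{5}$$

Round $W$ at random to an adjacent integer $\widehat W$, preserving its conditional mean, and put $Z=t\widehat W+J_0$. Then $|Z-(S-c)|\le t$. Let $M_0$ be the median of $q_0$ independent copies of $Z$. For $k\ge1$, let $M_k$ be the median of $q_k$ independent copies of $J_k$. Take the $M_k$ independent, and denote their laws by $\rho_k$.

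Starting from $M_0$, project successively onto the intervals $[M_k-Rs_k,\,M_k+Rs_k]$ for $k=1,\dots,B$. Call the result $F(M_0,\dots,M_B)$. Projections are 1-Lipschitz, so for $k<B$,

$$\text{changing }M_0,\dots,M_k\text{ changes }F\text{ by at most }2Rs_{k+1}. \tag{6}$$

Given a target $v$, say that level $0$ *fails* if $M_0<v$, and that level $k\ge1$ fails if $M_k+Rs_k<v$. A projection at a level $k$ which does not fail sends any $x$ to a point which is at least $\min(x,v)$ and at least $v-2Rs_k$. Suppose that level $B$ does not fail. Considering the last failing level, if there is one, gives

$$F\ge v-\sum_{k<B}2Rs_{k+1}1_{\{k\text{ fails}\}}. \tag{7}$$

*Step 2: failure probabilities.* Call level $k$ *quiet* if $s_k\ge\tau$, so that $\lambda(s_k)\le2K$. Level $B$ is always quiet. We have

$$S-c-J_k=tW+\sum_jU_j1_{t<|U_j|\le s_k}.$$

- If $i\ge i_0$, all levels are quiet, and this quantity has expected absolute value at most $4Ks_k$. Take $v=\theta-c-t$.
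- If $i<i_0$ and level $k$ is quiet, split the sum at $\tau$. The expected absolute value is at most $2\tau\lambda_i+2Ks_k$. Take $v=\theta-c-8\tau\lambda_i/\delta$.

In both cases Markov's inequality gives $\mathrm{Prob}(J_k+Rs_k<v)\le\frac12-\frac\delta4$ for each quiet $k\ge1$. In the first case also $\mathrm{Prob}(Z<v)\le\frac12-\frac\delta2$. By Hoeffding's inequality [16] and (5), a quiet level $k$ fails with probability at most $\beta_k$. Level $B$ is deterministic, so it never fails. The quiet levels therefore contribute at most $\sum_k2Rs_{k+1}\beta_k\le t$ to the expected loss in (7).

*Step 3: replacing the laws by polynomials.* A *polynomial measure* is a signed measure of total mass $1$ on a fixed finite set, whose point masses are polynomials in $\mathbf p$. Its weight is the sum of their weights. Write $\|\cdot\|$ for the sum of the absolute values of the point masses.

For $k\ge1$, the law of $U_j1_{|U_j|>s_k}$ is $\delta_0+\Delta_j$. Here $\delta_u$ denotes the point mass at $u$, and

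$$\Delta_j=\sum_{|u|>s_k}p_{ju}(\delta_u-\delta_0).$$

Take the product of these laws over all $j$ and all $q_k$ copies, and expand it. Retain the terms with at most $D_k=24Kq_k$ factors $\Delta$. Let $\tilde\rho_k$ be the image of the result under the map defining $M_k$. Each $\Delta_j$ has mass zero, so $\tilde\rho_k$ is a polynomial measure, of degree at most $D_k$ and weight $N^{O(D_k)}$. Note that $\tilde\rho_B=\rho_B=\delta_0$.

The terms with $r$ factors $\Delta$ have total norm at most $(2q_k\lambda(s_k))^r/r!$. For a quiet level $2q_k\lambda(s_k)\le D_k/6$, and hence

$$\|\tilde\rho_k-\rho_k\|\le\sum_{r>D_k}(e/6)^r\le2^{-D_k}\le\beta_k. \tag{8}$$

For any other level $\lambda(s_k)/K>2$, and

$$\|\tilde\rho_k\|\le\big(e\lambda(s_k)/K\big)^{D_k}\le\big(\lambda(s_k)/K\big)^{3D_k}. \tag{9}$$

For level $0$, Appendix A supplies a polynomial measure $\tilde\nu$ which approximates the law of $Z$. Choose its accuracy $\zeta$ so that $(1+\zeta)^{q_0}-1\le\beta_0$. Let $\tilde\rho_0$ be the image of $\tilde\nu^{\otimes q_0}$ under the median. It has degree $O(1)$, weight $N^{O(1)}$ and norm at most $(2+\lambda_i)^{O(1)}$. If level $0$ is quiet, then $\|\tilde\rho_0-\rho_0\|\le\beta_0$.

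Now define

$$g_i=c+\int F\,d(\tilde\rho_0\otimes\dots\otimes\tilde\rho_B).$$

Since $\sum_kD_k=O(\log N)$ and $|F|\le Rs_B$, the degree and weight are as claimed.

*Step 4: the error.* Replace $\tilde\rho_k$ by $\rho_k$ at the quiet levels, one at a time. Each difference has mass zero, and the product of the norms over quiet levels is at most $\prod_k(1+\beta_k)<2$. By (6) and (8), an integral of $F$ over the quiet levels changes by at most $\sum_k2Rs_{k+1}\beta_k\le t$.

If $i\ge i_0$, this and Step 2 give $g_i\ge c+v-2t=\theta-3t$.

Now let $i<i_0$, and let $k^*<B$ be the last level which is not quiet. Put $\Pi=\prod_{k\le k^*}\|\tilde\rho_k\|$. By (6), setting $M_0,\dots,M_{k^*}$ to zero inside $F$ changes the integral by at most $4Rs_{k^*+1}\Pi$. The corresponding measures then integrate to $1$. Apply the argument for (7), treating level $k^*$ as failing. This gives

$$g_i\ge\theta-8\tau\lambda_i/\delta-2t-2Rs_{k^*+1}-4Rs_{k^*+1}\Pi. \tag{10}$$

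Here $\lambda_i\le K\Lambda_i$ and $s_{k^*+1}=2s_{k^*}^2/t\le\tau\Lambda_i$.

It remains to bound $\Pi$. For $1\le k\le k^*$, the interval $(s_{k-1},s_k]$ contains $2^{k-1}$ of the scales $t_l$. Each of them has $i<l<i_0$ and $\lambda_l\ge\lambda(s_k)$. These intervals are disjoint and $D_k=O(2^k)$. So (9) and the bound on $\|\tilde\rho_0\|$ give $\Pi\le\Lambda_i^{O(1)}$. Since $\Lambda_i\ge2$, the total loss in (10) is at most $\tau\Lambda_i^A$ for a constant $A$. □

*Proof of Lemma 1.* Define

$$\omega_i=\prod_{l<i}(\lambda_l/K)^{A+3},\qquad G=2\sum_{i=0}^L\omega_ig_i.$$

The $\lambda_l$ are linear in $\mathbf p$ and $L=O(\log N)$, so $G$ has the required degree and weight.

Let $i_1\ge i_0$ be the first index with $\lambda_i<K/2$. There are three ranges of $i$.

- For $i_0\le i\le i_1$, either $i=0$ and $16t_i=1$, or $\lambda_i\ge K/8$ and (4) applies. In both cases Lemma 2 applies with $\theta=16t_i$, so $yg_i\ge13t_i$.
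- For $i>i_1$, use $\theta=0$. Since $\omega_i\le8^{-(i-i_1)}\omega_{i_1}$, these terms contribute at least $-3\omega_{i_1}t_{i_1}\sum_{k\ge1}4^{-k}=-\omega_{i_1}t_{i_1}$ to $y\sum_i\omega_ig_i$.
- For $i<i_0$, again use $\theta=0$. Since $\omega_i=\omega_{i_0}\Lambda_i^{-A-3}$, these terms contribute at least $-\omega_{i_0}\tau\sum_{k\ge1}8^{-k}\ge-\omega_{i_0}\tau$.

Hence $yG\ge22\,\omega_{i_0}\tau$. As $\omega_{i_0}\ge1$ and $\tau\ge1/16$, the lemma follows. □

### 2.3 Classification under Partial Information

The kernel above uses the marginal laws. This section replaces them by the kinds of information considered in [1], beginning with replicates.

Given $r$ independent replicates of $\mathbf X$, let $\widehat{\mathbf X}$ have independent features with the empirical marginal laws. Solve (3) on the examples $\widehat{\mathbf X}_i$, using the kernel for risk level $\epsilon+\delta<1/2$. Label a test example by the sign of $\langle\Theta,\Phi(\widehat{\mathbf X})\rangle$. If (3) is infeasible, predict arbitrarily.

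**Theorem 2.** *Let training and test examples be drawn i.i.d. from any distribution on an $(\epsilon,\gamma)$-separable family with independent features, and let $0<\alpha<1$. With*

$$m=\alpha^{-1}\exp\big(O(\log^2(1/\gamma))\big)\ \text{ examples},\qquad r=O\big(\log^2(1/\gamma)+\log(1/\alpha)\big)\ \text{ replicates of each},$$

*the expected test error is at most $\alpha$. Training is a convex quadratic program in $m$ dual variables.*

*Proof.* Index the replicates $\mathbf X^{(k)}$ by $k\in\mathbb Z_r$. For each $\mathbf s\in\mathbb Z_r^n$, the $r$ vectors $(X_j^{(k+s_j)})_{j\le n}$, $k\in\mathbb Z_r$, are independent copies of $\mathbf X$. The probability of the event in (1) under $\widehat{\mathbf X}$ is the average over $\mathbf s$ of its frequency among these vectors. By Jensen's inequality, this average obeys the same exponential moment bound as a single frequency [16]. So it exceeds $\epsilon+\delta$ with probability at most $e^{-2r\delta^2}$.

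Thus $m+1$ empirical examples are $(\epsilon+\delta,\gamma)$-separable, except with probability at most $(m+1)e^{-2r\delta^2}$. In that case Theorem 1 makes (3) feasible for them with norm at most some $\Gamma=\exp(O(\log^2(1/\gamma)))$. For data in a unit ball, the hard-margin SVM through the origin then makes at most $\Gamma^2$ leave-one-out errors [17, Ch. 10]. By exchangeability, the expected test error is at most

$$\Gamma^2/(m+1)+(m+1)e^{-2r\delta^2}.$$

The stated choices make each term at most $\alpha/2$. □

The example in the introduction shows that some information beyond the mean and an enclosing interval is needed. A noise *type* for each feature is enough, even when the law belonging to each type is unknown. A type might be an instrument identifier, or a quantized record of the interval's width and the mean's position within it.

**Theorem 3.** *Consider an $(\epsilon,\gamma)$-separable family with independent features. Suppose that each feature carries one of $T$ observed types, and that the law of $X_j-\mathbf EX_j$ is a fixed unknown function of $j$ and the type. Then a kernel of degree $O(\log(1/\gamma))$, which uses only means, intervals and types, separates the family with margin $\exp(-O(\log(1/\gamma)\log(T/\gamma)))$.*

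*Proof.* Replace $\phi$ by the vector consisting of $1$, $\mathbf E\mathbf X$, and the indicators of the events "feature $j$ is wide and has type $s$". The norm bound (2) still holds. The type determines the law of $V_j$, and $V_j=0$ unless $j$ is wide. Hence each $p_{ju}$, and also

$$h^3a=\mathbf w^\top\mathbf E\mathbf X-\mathbf w^\top\mathbf E\mathbf V-b,$$

is a linear functional of the new vector with norm $O(\sqrt T)$. The proof of Theorem 1 applies, with an extra factor $O(\sqrt T)^D$ in $\|\Theta\|$. □

## 3 Limits on the Margin

This section compares Theorem 1 with all other kernels. Say that a margin $\rho$ is *attainable* if, for every $n$, there is a map $\Phi$ from examples into the unit ball of a Hilbert space with the following property. Every finite $(\epsilon,\gamma)$-separable set admits a $\Theta$ with $\|\Theta\|\le1$ and $y\langle\Theta,\Phi(\mathbf X)\rangle\ge\rho$ on the set. An offset can be included through a constant coordinate.

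Let $\rho_{\rm ind}(\epsilon,\gamma)$ be the supremum of the attainable margins. Define $\rho_{\rm dep}(\epsilon,\gamma)$ in the same way, allowing dependent features.

**Theorem 4.** *Fix $0<\epsilon<1/2$. As $\gamma\to0$:*

*(a) $\rho_{\rm ind}=\exp(-\Theta(\log^2(1/\gamma)))$ if $\epsilon\ge1/3$;*

*(b) $\rho_{\rm ind}\le\exp(-\Omega(\log^{3/2}(1/\gamma)))$;*

*(c) $\rho_{\rm dep}\le\exp(-\Omega(\gamma^{-1/4}))$.*

The following form of the pattern matrix method [12] reduces the upper bounds to statements about degree.

**Lemma 3.** *Let $\boldsymbol\xi$ be a random vector in $[-H,H]^q$, and let $|b_0|\le H$. Let $f$ be a $\pm1$-valued function on a subset of $\{0,1\}^q$ such that, on its domain,*

$$\mathrm{Prob}\big(f(\mathbf u)(\mathbf u^\top\boldsymbol\xi-b_0)<\tfrac12\big)\le\epsilon.$$

*Suppose that no polynomial $g$ of degree less than $d$ has $fg>0$ throughout this domain. Then for every integer $E\ge1$ and every $\gamma\le1/(2Hq\sqrt E)$, we have $\rho_{\rm dep}\le E^{-d/2}$. If $\boldsymbol\xi$ has independent coordinates, the same bound holds for $\rho_{\rm ind}$.*

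*Proof.* Index the features by $(i,k,e)\in[q]\times[E]\times\{0,1\}$. For $v\in[E]^q$ and $\sigma\in\{0,1\}^q$, let $\mathbf X^{v,\sigma}$ have the value $\xi_i/(H\sqrt q)$ in feature $(i,v_i,\sigma_i)$, and zero elsewhere. For $x\in\{0,1\}^{q\times E}$, take the unit vector $w_{ike}=(x_{ik}\oplus e)/\sqrt{qE}$ and the offset $b_0/(Hq\sqrt E)$.

Write $x_v=(x_{i,v_i})_i$. For each $x$, the examples for which $f(x_v\oplus\sigma)$ is defined, labeled by that value, are $(\epsilon,\gamma)$-separable. Let $\Theta_x$ separate their images $\Phi_{v,\sigma}$ with margin $\rho$.

By linear programming duality there is a function $\psi$, supported on the domain of $f$, with $f\psi\ge0$ and $\sum|\psi|=1$, which is orthogonal to all polynomials of degree less than $d$. In terms of the parity characters, $2^q\psi=\sum_{|I|\ge d}\psi_I\chi_I$ with $|\psi_I|\le1$. Averaging uniformly,

$$\rho\le\mathbf E_{x,v,\sigma}\,2^q\psi(x_v\oplus\sigma)\langle\Theta_x,\Phi_{v,\sigma}\rangle=\mathbf E_v\sum_{|I|\ge d}\psi_I\big\langle\mathbf E_x\Theta_x\chi_I(x_v),\ \mathbf E_\sigma\Phi_{v,\sigma}\chi_I(\sigma)\big\rangle.$$

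The first entry of the inner product is a Fourier coefficient of $x\mapsto\Theta_x$. Any given coefficient occurs with probability at most $E^{-d}$ over $v$. The Cauchy–Schwarz inequality and Parseval's identity now give $\rho\le E^{-d/2}$. □

Three classical facts are used below.

- *Symmetrization* [18]. Split the bits into groups. Averaging a polynomial of degree $d$ over permutations within the groups gives a polynomial of degree at most $d$ in the group counts.
- *Markov's polynomial inequality.* A polynomial of degree $d$ bounded by $1$ on an interval of length $l$ has derivative at most $2d^2/l$ in absolute value there. So if $l\ge4d^2$, its maximum modulus on the interval is at most twice its maximum modulus at the integer points.
- *Chebyshev's growth bound.* If such a polynomial is bounded by $1$ on $[0,\eta]$, where $\eta\le1$, then it is bounded by $(4/\eta)^d$ on $[0,1]$.

### 3.1 Independent Features

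*Proof of Theorem 4(a).* The lower bound is Theorem 1. For the upper bound, take $N$ large and $T=N^2$. Use one group of $N$ bits with $\xi_i=1$, and let $a$ be its count. For each $Q=1,\dots,N$, use a group of $T$ bits with count $k_Q$. In this group the $\xi_i$ independently equal $-Q$ with probability $8/(7T)$, and equal $0$ otherwise. With $b_0=-1/2$, the score is $a+\frac12-J$, where $J$ is the total size of the selected jumps.

Suppose that $k_Q\ge0.99T-1$ and that the other jump counts sum to at most $0.01T$. The event $J<Q$ requires that no jump of size $Q$ occur. The event $J>Q$ requires two such jumps, or a jump of another size. Hence

$$\mathrm{Prob}(J<Q)\le e^{-0.99\cdot8/7}+o(1)<\tfrac13,\qquad \mathrm{Prob}(J>Q)\le1-\tfrac{15}7e^{-8/7}+\tfrac8{700}+o(1)<\tfrac13.$$

For such $\mathbf k$ we may therefore set $f(Q,\mathbf k)=1$ and $f(Q-1,\mathbf k)=-1$.

Let $g(a,\mathbf k)$ have degree $d$ and agree in sign with $f$. Normalize it so that $\max|g|=1$ on the convex set

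$$\Omega=[0,N]\times\Big\{\mathbf k\ge0:\ \sum_Qk_Q\le T\Big\},$$

and let $(a^*,\mathbf k^*)$ attain the maximum. Markov's inequality on segments gives $|\nabla g(x)^\top(x'-x)|\le2d^2$ for $x,x'\in\Omega$. Subtracting two such expressions yields $|\partial_ag|\le4d^2/N$ and $|\partial_{k_Q}g|\le4d^2/T$ on $\Omega$.

Choose $Q$ with $a^*\in[Q-1,Q]$, and put $\mathbf k(s)=(1-s)T\mathbf e_Q+s\mathbf k^*$. For $0\le s\le0.01$, the polynomial $g(\cdot,\lfloor\mathbf k(s)\rfloor)$ changes sign on $[Q-1,Q]$. The derivative bounds then give $|g(a^*,\mathbf k(s))|\le8d^2/N$. Extrapolating to $s=1$,

$$1\le400^d\cdot8d^2/N.$$

Thus $d=\Omega(\log N)$. Lemma 3 with $E=N$ gives $\rho_{\rm ind}\le N^{-\Omega(\log N)}$ at $\gamma=N^{-\Theta(1)}$. □

*Proof of Theorem 4(b).* Let $T=\lceil\log^2N\rceil$, $\theta=2\log(1/\epsilon)$ and $\eta=\epsilon/\theta<1/2$. Use $2N$ bits with $\xi_i=1$, write their count as $N+a$, and take $b_0=N$. Use $T$ further bits, with count $k$, whose $\xi_i$ independently equal $-2N$ with probability $\theta/T$ and equal $0$ otherwise. For $a\ne0$ we may set $f=\operatorname{sign}(a)$ when $k\le\eta T$, and $f=-1$ when $k\ge T/2$.

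Suppose that $g(a,k)$ agrees in sign with $f$ and has degree $d\le\sqrt{\log N}$. Define

$$P_1(a)=\sum_{0\le k\le\eta T}g(a,k),\qquad P_2(a)=-\sum_{T/2\le k\le T}g(a,k).$$

At nonzero integers $a\in[-N,N]$, the terms of each sum share one sign. There $P_1$ has the sign of $a$, and $P_2>0$. For large $N$, the inequalities of Markov and Chebyshev place both $|P_1(a)|$ and $P_2(a)$ between $\frac12(\eta/4)^d$ and $2T$ times $\max_{[0,T]}|g(a,\cdot)|$. Hence, at these integers,

$$\Gamma^{-1}\le|P_1/P_2|\le\Gamma,\qquad\Gamma=4T(4/\eta)^d. \tag{11}$$

Put $\kappa=\lfloor N^{1/(2d+1)}\rfloor$, which is at least $4$ for large $N$. The product $P_1P_2$ has at most $2d$ roots. So for some $r\in\{1,\kappa,\dots,\kappa^{2d}\}$, the annulus $r<|z|<\kappa r$ contains none of them. The signs at $\pm2r$ show that $P_1$ has an odd number of roots in $|z|\le r$, and that $P_2$ has an even number. Let $j\ne0$ be the difference of these numbers.

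Factoring both polynomials shows that, for $2r\le a\le\kappa r/2$, the ratio $|P_1(a)/P_2(a)|$ is within a factor $4^d$ of a fixed multiple of $a^j$. Comparing $a=2r$ with $a=\lfloor\kappa/2\rfloor r$ in (11) gives $\kappa/8\le16^d\Gamma^2$. Therefore $(\log N)/(2d+1)=O(d+\log\log N)$, and $d=\Omega(\sqrt{\log N})$. Apply Lemma 3 with $E=N$. □

### 3.2 Dependent Features

The function used here is a gapped majority of disjunctions, as in [10]. We give a direct proof of its degree bound for each fixed $\epsilon$.

*Proof of Theorem 4(c).* Given $d\ge1$, take $T=\lceil2d/\epsilon\rceil$ groups of $N=128d^2T$ bits each. Let $\boldsymbol\xi$ be the indicator vector of a uniformly random group, and let $b_0=1/2$. Set $f=1$ if at most $\epsilon T$ group counts are zero, and $f=-1$ if at most $\epsilon T$ are nonzero. Suppose that a polynomial $g$ of degree at most $d$ in the counts agrees in sign with $f$.

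By Markov's inequality, every univariate $P$ of degree at most $d$ satisfies

$$|P(1)-P(0)|\le(4d^2/N)\max_{\{0,\dots,N\}}|P|.$$

By the Hahn–Banach theorem, there are nonnegative measures $\mu_1,\mu_0$ on $\{0,\dots,N\}$, of equal mass $\kappa\in(0,2d^2/N]$, such that $\delta_1+\mu_1$ and $\delta_0+\mu_0$ have the same moments up to order $d$. So $g$ has the same integral under their $T$-fold products.

The first of these integrals is $\sum_kc_kP(k)$, where $c_k=\binom Tk\kappa^k$. Here $P(k)$ is the mean of $g$ when $k$ randomly chosen counts are drawn independently from $\mu_1/\kappa$ and the rest equal $1$. By symmetrization, $P$ has degree at most $d$. It is positive at $k=0,\dots,2d$.

Let $P^*=\max\{P(0),\dots,P(d)\}$. Lagrange interpolation at $0,\dots,d$ gives $|P(k)|\le4^kP^*$. Also $c_{k+1}\le c_k/64$. The terms with $k\le2d$ therefore total at least $c_dP^*$. The remaining terms have total absolute value at most

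$$c_dP^*\sum_{k>2d}4^k\,64^{-(k-d)}\le c_dP^*\sum_{k>2d}2^{-k}<c_dP^*.$$

So the first integral is positive. The same argument makes the second negative, which is a contradiction. Lemma 3 with $E=4$ now gives $\rho_{\rm dep}\le2^{-d}$ at $\gamma=\Theta(d^{-4})$. □

## 4 Conclusions

For independent features and any fixed risk level below $1/2$, feasibility of the exact chance-constraints is enough for a kernel SVM to learn the labels. The cost is a quasi-polynomial loss of margin, which does not depend on the dimension. For $\epsilon\ge1/3$ this cost is determined up to the constant in the exponent. Without independence it is exponential in a power of $1/\gamma$.

The results assume that every example satisfies its constraint, and the constants have not been optimized for practical use. The limits in section 3 concern kernel margins rather than all learning algorithms. It remains open whether a different kind of learner runs in time polynomial in $1/\gamma$. For $\epsilon<1/3$, the correct exponent of $\log(1/\gamma)$, which lies between $3/2$ and $2$, is also open.

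## A Polynomial Approximation of the Law of $Z$

We use the notation of Lemma 2. Write $\lambda=\lambda(t)$, and let $\nu$ be the law of $Z$.

**Claim.** *For each fixed $\zeta>0$ there is a polynomial measure $\tilde\nu$, of degree $O(1)$ and weight $N^{O(1)}$, with $\|\tilde\nu\|\le(2+\lambda)^{O(1)}$. If $\lambda\le2K$, then $\|\tilde\nu-\nu\|\le\zeta$. The constants depend only on $\zeta$ and $K$.*

*Proof.* Put $Y_j=U_j1_{|U_j|>t}$, and let $n_0$ count the nonzero $Y_j$. The variable $W$ is a sum of independent centered terms, each bounded by $2$, with total variance at most $\lambda$. Therefore

$$\mathbf Ee^{x|W|}\le2e^{x^2\lambda}\quad(0\le x\le\tfrac12),\qquad \mathbf Ez^{n_0}\le e^{(z-1)\lambda}\quad(z\ge1). \tag{12}$$

Let $H_k(x)=(1-|x-k|)_+$ and $H(x)=\sum_{k\in\mathbb Z}H_k(x)\delta_{tk}$. Then $\nu=\mathbf E[H(W)*\delta_{J_0}]$.

We use the classical solution of Bernstein's weighted approximation problem [19]: every bounded continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_x|f(x)|e^{-|x|/4}$. It follows that, for any $0<\zeta'\le1$, there is a finite sum $\pi(x)=\sum_k\pi_k(x)\delta_{tk}$, with polynomials $\pi_k$ summing to $1$, such that

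$$\|\pi(x)-H(x)\|\le\zeta'e^{|x|/4}\quad\text{for all }x.$$

To obtain it, discard the terms with large $|k|$, which vanish unless $|x|$ is large. Approximate the remaining $H_k$ with $k\ne0$, and set $\pi_0=1-\sum_{k\ne0}\pi_k$. The polynomials $\pi_k$ depend only on $\zeta'$.

For an integer $D_0$, define the following, with products meaning convolution:

$$\sigma=\sum_{|I|\le D_0}\ \prod_{j\in I}(\delta_{Y_j}-\delta_0),\qquad\tilde\nu=\mathbf E[\pi(W)*\sigma].$$

Without the restriction on $|I|$, the sum would equal $\delta_{J_0}$. Hence $\sigma$ has mass $1$, and

$$\|\sigma-\delta_{J_0}\|\le3^{n_0}1_{n_0>D_0},\qquad\|\sigma\|\le(1+2n_0)^{D_0}.$$

Expanding the powers of $W$ writes $\pi(W)*\sigma$ as a sum of $N^{O(1)}$ terms. Each involves $O(1)$ of the $U_j$ and $O(1)$ centering constants, which are linear in $\mathbf p$. By independence, and since $\mathrm{Prob}(U_j=0)=1-\sum_up_{ju}$, the expectation $\tilde\nu$ is a polynomial measure of the claimed degree and weight.

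Take $x=1/(2+\lambda)$ and $z=e^x$ in (12). This bounds each fixed moment of $|W|$ and $n_0$ by $(2+\lambda)^{O(1)}$, and the bound on $\|\tilde\nu\|$ follows.

Finally, $\|\pi(W)\|\le2e^{|W|/4}$, so the Cauchy–Schwarz inequality gives

$$\|\tilde\nu-\nu\|\le\zeta'\,\mathbf Ee^{|W|/4}+2\big(\mathbf Ee^{|W|/2}\big)^{1/2}\big(2^{-D_0}\,\mathbf E18^{n_0}\big)^{1/2}.$$

When $\lambda\le2K$, (12) bounds all three expectations in terms of $K$. Choosing $\zeta'$ small and $D_0$ large makes the right side at most $\zeta$. □

## References

1. S. Bhadra, J. Saketha Nath, A. Ben-Tal, and C. Bhattacharyya. Interval Data Classification under Partial Information: A Chance-Constraint Approach. In *PAKDD*, 2009.
2. A. Nemirovski and A. Shapiro. Convex Approximations of Chance Constrained Programs. *SIAM J. Optimization*, 17(4):969–996, 2006.
3. P. K. Shivaswamy, C. Bhattacharyya, and A. J. Smola. Second Order Cone Programming Approaches for Handling Missing and Uncertain Data. *JMLR*, 7, 2006.
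4. A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and J. Saketha Nath. Chance Constrained Uncertain Classification via Robust Optimization. *Mathematical Programming*, 127, 2011.
5. Q. Jacquet and R. Zorgati. Tight Bound for Sum of Heterogeneous Random Variables: Application to Chance Constrained Programming. arXiv:2211.12275, 2022.
6. A. Christmann and I. Steinwart. Universal Kernels on Non-Standard Input Spaces. In *NIPS*, 2010.
7. K. Muandet, K. Fukumizu, F. Dinuzzo, and B. Schölkopf. Learning from Distributions via Support Measure Machines. In *NIPS*, 2012.
8. R. Beigel, N. Reingold, and D. Spielman. PP Is Closed under Intersection. *JCSS*, 50, 1995.
9. A. R. Klivans and R. A. Servedio. Learning Intersections of Halfspaces with a Margin. *JCSS*, 74, 2008.
10. A. Bouland, L. Chen, D. Holden, J. Thaler, and P. N. Vasudevan. On the Power of Statistical Zero Knowledge. In *FOCS*, 2017.
11. O. V. Lepski. On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory Probab. Appl.*, 35, 1990.
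12. A. A. Sherstov. The Pattern Matrix Method. *SIAM J. Computing*, 40, 2011.
13. D. J. Newman. Rational Approximation to $|x|$. *Michigan Math. J.*, 11, 1964.
14. A. A. Sherstov. The Intersection of Two Halfspaces Has High Threshold Degree. *SIAM J. Computing*, 42, 2013.
15. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
16. W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *JASA*, 58, 1963.
17. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
18. M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
19. D. S. Lubinsky. A Survey of Weighted Polynomial Approximation with Exponential Weights. *Surveys in Approximation Theory*, 3, 2007.
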